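# The Density–Latency Tradeoff of Coded Computation over Heterogeneous Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HCMM algorithm of Reisizadeh, Prakash, Pedarsani and Avestimehr multiplies an $r$-row matrix by a vector on $n$ heterogeneous workers, $\Theta(\log n)$ times faster than any uncoded partition. We determine how much coding this gain requires. We consider linear schemes in which each worker reports once, and independent shifted exponential run-times with bounded parameters. The *density* of a scheme is the average number of coded rows that involve a data row. For $r\ge n\log n$ and every fixed density $w\in[2k-1,2k+1)$, we prove that the optimal expected completion time is asymptotic to $\frac{2k+1-w}{2}\cdot\frac rM\log^{(k)}n$. Here $M$ is the sum of the straggling parameters and $\log^{(k)}$ is the $k$-fold logarithm. In the same regime, density $2\log^*n+O(1)$ is necessary and sufficient to come within any fixed factor $1+\epsilon$ of HCMM. By contrast, density $\Omega(\log n)$ is necessary if all nonzero loads are of order $r/n$, as they are in HCMM. The constructions use 0/1 coefficients and a peeling decoder, while the lower bounds allow arbitrary coefficients. We also give the corresponding results for shifted Weibull run-times with a common shape parameter.

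**Index Terms.** Coded computation, heterogeneous clusters, sparse generator matrices, lower bounds.

## I. Introduction

A distributed computation that needs every one of its workers is as slow as the slowest of them. For matrix-vector multiplication, erasure coding removes this dependence: workers store linear combinations of the rows of the matrix, and the master decodes from those that finish first [2].

Reisizadeh et al. [1] studied this idea for workers of different speeds whose run-times scale with their loads. Their Heterogeneous Coded Matrix Multiplication (HCMM) algorithm has asymptotically optimal expected completion time. Under shifted exponential run-times it beats every uncoded partition by a factor $\Theta(\log n)$. Later work treats grouped workers [3], several masters [4], and results returned in batches [5].

The analysis of HCMM uses a dense Gaussian code. Its experiments use Luby transform (LT) codes [6], as does [7], and there a data row enters $\Theta(\log r)$ coded rows on average. We call this average the *density*. It counts the coded rows to be rewritten when a data row changes. It also measures the cost per data row of direct encoding and of peeling decoding. An uncoded partition has density one. We ask how far the density of HCMM can be reduced, and what latency is possible at each smaller density.

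The closest earlier results suggest that logarithmic density is the limit. On the erasure channel it suffices to approach capacity [8], and Mazumdar, Chandar and Wornell [9] proved it necessary for reliable linear codes of positive rate. Tornado and Raptor codes [10], [11] have linear-time encoders that work in several stages, but their generator matrices obey the same bound. For coded computation with equal loads, Wang, Liu, Shroff and Yang [12] obtain constant density when there are $O(n^c)$ stragglers with $c<1$. With equal loads and exponential run-times, however, waiting until so few stragglers remain takes as long as the uncoded scheme, up to a constant factor.

We show that the model of [1] permits far sparser codes, and we prove matching lower bounds. Suppose that run-times are shifted exponential with bounded parameters and that $r\ge n\log n$. Then density three already reduces the slowdown relative to HCMM from $\Theta(\log n)$ to $\Theta(\log\log n)$, and no fixed density below three improves its order. Every further two units of density add one more logarithm. HCMM is matched within a factor $1+\epsilon$ at density $2\log^*n+O(1)$. These results are asymptotic, and we make no claim about small clusters.

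The construction rests on the fact that a worker's load determines its erasure probability. A worker with a $1/H$ fraction of the usual load misses the deadline with probability $e^{-\Omega(H)}$. Suppose that only about $r/H^2$ entries of the product are still unknown. A small part of the cluster can then supply enough parity checks at this reliability, after which only $re^{-\Omega(H)}$ entries are unknown. The next layer of checks can therefore afford to be exponentially more reliable. Each layer costs two nonzero coefficients per data row.

The lower bound shows that every fast, sparse scheme has this layered form. We sort the coded rows into bands of reliability and prove that most data rows must appear twice in each band.

Several ingredients come from earlier work. Cascades of sparse checks appear in [10], and the use of a bounded-degree LT code to recover all but a small fraction of the data is from [11]. We analyze a layer through stopping sets [13]. The concentration of the rank, and the count of vanishing columns behind our $\Omega(\log n)$ bound, follow [9]. Layers of different rates appear in hierarchical coded computation [14], where workers report partial results. Spending more per item on a shrinking set also yields iterated logarithms in communication complexity [15].

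**Notation.** Logarithms are natural. We write $\log^{(0)}n=n$ and $\log^{(k)}n=\log\log^{(k-1)}n$, and $\log^*n$ is the least $k$ with $\log^{(k)}n\le1$. An *entry* of a coding matrix means a nonzero entry. The *weight* of a column is its number of entries.

## II. Problem Formulation and Main Results

### A. Computation Model

The master wants $\mathbf y=\mathbf A\mathbf x$, where $\mathbf A\in\mathbb R^{r\times m}$. We call the coordinates of $\mathbf y$ *symbols*.

**Definition 1.** A *scheme* gives worker $i$ an integer load $\ell_i\ge0$ and a matrix $\mathbf S_i\in\mathbb R^{\ell_i\times r}$. The worker stores $\mathbf S_i\mathbf A$ and returns $\mathbf S_i\mathbf A\mathbf x$ in one message. The *coding matrix* $\mathbf S$ is the stack of all $\mathbf S_i$. The *density* is the average weight of the $r$ columns of $\mathbf S$.

The completion time $T_{\mathsf{CMP}}$ is the first time at which the received rows of $\mathbf S$ have rank $r$. As in the analysis of [1], all coded rows take equal work, and encoding and decoding times are not counted. Our constructions need only the *peeling decoder*, which repeatedly solves a received equation that has one unknown symbol.

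### B. Network Model

The run-times $T_1,\dots,T_n$ are independent, with $\Pr[T_i\le t]=F_i(t/\ell_i)$, where
$$F_i(\lambda)=1-e^{-(\mu_i(\lambda-a_i))^\alpha}\quad\text{for }\lambda\ge a_i,$$
and $F_i(\lambda)=0$ otherwise. This is the shifted Weibull model of [1] with a common shape $\alpha>0$. The case $\alpha=1$ is the shifted exponential model.

### C. Problem Formulation

Let $\lambda_i$ maximize $F_i(\lambda)/\lambda$, and put
$$s_i=\frac{F_i(\lambda_i)}{\lambda_i},\qquad s=\sum_i s_i,\qquad \tau^*=\frac rs,\qquad M=\sum_i\mu_i .$$
HCMM uses loads asymptotic to $\tau^*/\lambda_i$. It is shown in [1] that both HCMM and the best allocation have expected time $(1+o(1))\tau^*$. That analysis takes $r=\Theta(n)$ and real-valued loads, and it extends to larger $r$ by rescaling. We use $\tau^*$ only as a benchmark, and we study two quantities:

- $T^*(w)$, the infimum of $\mathbb E[T_{\mathsf{CMP}}]$ over schemes of density at most $w$;
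- $w^*_\epsilon$, the least density of a scheme with $\mathbb E[T_{\mathsf{CMP}}]\le(1+\epsilon)\tau^*$.

**Assumptions.** Throughout, $a_i\in[\underline a,\bar a]$ and $\mu_i\in[\underline\mu,\bar\mu]$ for fixed positive constants. Hence $s_i=\Theta(1)$ and $\tau^*=\Theta(r/n)$. Limits are taken as $n\to\infty$. Implied constants may depend on these four bounds, on $\alpha$, and on fixed parameters such as $w$ and $\epsilon$.

### D. Main Results

The first theorem gives the optimal latency at every constant density.

**Theorem 1.** Let the run-times be shifted exponential and let $r\ge n\log n$. For every fixed integer $k\ge1$ and fixed real $w\in[2k-1,2k+1)$,
$$T^*(w)=\left(\frac{2k+1-w}{2}+o(1)\right)\frac rM\,\log^{(k)}n .$$

*Remark 1.* The first integer cases are as follows. The case $w=1$ is the uncoded scheme of [1, Theorem 2].

| Density $w$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
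| Leading term of $\frac MrT^*(w)$ | $\log n$ | $\frac12\log n$ | $\log\log n$ | $\frac12\log\log n$ | $\log\log\log n$ |

**Theorem 2.** Let the run-times be shifted exponential and let $r\ge n\log n$. For every fixed $\epsilon>0$,
$$w_\epsilon^*=2\log^*n+O(1).$$

*Remark 2.* The constant $\epsilon$ may be large. Allowing a slowdown by any constant factor saves only a bounded amount of density.

The next two theorems contain these as special cases. Put $\Lambda_1=\log n$ and $\Lambda_k=\alpha^{-1}\log^{(k)}n$ for $k\ge2$. Let $g$ be linear on $[0,1]$ and on $[1,2]$, with
$$g(0)=1,\qquad g(1)=\min\{1/2,\,2^{-1/\alpha}\},\qquad g(2)=0 .$$
Thus $g$ is the lower convex envelope of the points $(0,1)$, $(1,2^{-1/\alpha})$ and $(2,0)$.

**Theorem 3.** Let the run-times be shifted Weibull with common shape $\alpha$, and let $r\ge n(\log n)^{1/\alpha}$. For every fixed integer $k\ge1$ and fixed real $w\in[2k-1,2k+1)$,
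$$T^*(w)=\big(g(w-2k+1)+o(1)\big)\,\frac rM\,\Lambda_k^{1/\alpha}.$$
The lower bound holds for every $r$.

**Theorem 4.** Let the run-times be shifted Weibull with common shape $\alpha$. For every $\epsilon>0$ there is a constant $C$ such that the following hold for all large $n$.

(a) Every scheme with $\mathbb E[T_{\mathsf{CMP}}]\le(1+\epsilon)\tau^*$ and smallest nonzero load $\ell_{\min}$ has density at least
$$\max\left\{2\log^*n-C,\ \ \frac1C\Big(\frac{n\,\ell_{\min}}{r}\Big)^{\alpha}\log n\right\}.$$

(b) If $r\ge Cn$, there is a scheme with 0/1 coefficients whose expected time under peeling is at most $(1+\epsilon)\tau^*$, and in which every column has weight at most
$$2\log^*n+C+C\,(n/r)^\alpha\log n .$$

*Remark 3.* Since $\ell_{\min}\ge1$, we obtain $w^*_\epsilon=\Theta\big(\log^*n+(n/r)^\alpha\log n\big)$ for all $r\ge Cn$. In particular, if $Cn\le r=O(n)$, then the logarithmic density of LT codes has the optimal order. The savings begin when $r/n\to\infty$.

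*Remark 4.* All loads of HCMM are $\Theta(r/n)$. By part (a), any code that achieves time $O(\tau^*)$ with those loads has density $\Omega(\log n)$. Reaching density $O(\log^* n)$ requires very unequal loads, even when the workers are identical.

## III. The Proposed Layered Scheme and Proofs of the Upper Bounds

The scheme has a *base code*, which occupies most workers and recovers most symbols, and $K$ *check layers* on the remaining workers. In this section $T\ge T_{\mathsf{CMP}}$ denotes the first time at which peeling recovers all symbols. Probabilities are over both the run-times and the random code, until a realization of the code is fixed.

### A. The Check Layers

Set $\beta=\max\{1,1/\alpha\}$ and $\Gamma=3\beta+2$, and define
$$H_1=\Gamma\log n,\qquad H_{j+1}=\Gamma\log H_j .$$
For fixed $j$ we have $H_j\sim\Gamma\log^{(j)}n$. Call $K$ *admissible* if $H_1,\dots,H_K$ are all at least $H_{\min}=\max\{5\Gamma^2,(\bar a\underline\mu)^\alpha\}$.

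For admissible $K$ and $j\le K$, the numbers $v_j=H_j/(2\Gamma)$ are at least $2\Gamma$. Hence $v_{j+1}=\frac12\log(2\Gamma v_j)\le\log v_j\le v_j/2$. It follows that $1<v_K\le\log^{(K)}n$, and so
$$H_{j+1}\le H_j/2\quad(j\le K),\qquad K\le\log^*n. \tag{1}$$

Let $r\ge n$, and let $t$ be a deadline with
$$\max\{2\bar a,\,2/\underline\mu\}\le t\le rn^{-3/4}. \tag{2}$$
Put $b=\underline\mu t/2\ge1$.

> **Algorithm 1 (Check layers).**
> **Input:** a deadline $t$, an admissible $K$, and an exponent $\sigma\in(0,\beta+1]$.
> For $j=1,\dots,K$:
> 1. Create $N_j=\lceil rH_j^{-\sigma}\rceil$ checks. Every symbol makes two independent uniform choices of a check. A check is the sum of the distinct symbols that chose it. Empty checks are kept as zero rows.
> 2. Cut the checks, in a fixed order, into batches of size $\max\{1,\lfloor bH_j^{-1/\alpha}\rfloor\}$. The last batch may be smaller.
> 3. Give each batch to $c_j=\lceil H_j/b^\alpha\rceil$ workers that hold nothing else.

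Layer $j$ adds at most $2c_j$ to the weight of each column.

By (2) and the choice of $H_{\min}$, every batch has size $\ell\le t/(2\bar a)$. A worker holding it is therefore late at time $t$ with probability at most $e^{-(b/\ell)^\alpha}$. If $H_j\le b^\alpha$, then $c_j=1$ and $(b/\ell)^\alpha\ge H_j$. Otherwise $\ell=1$ and $c_jb^\alpha\ge H_j$. In both cases, *the batches of layer $j$ are missing at time $t$ independently, each with probability at most $e^{-H_j}$.*

For large $n$ we have $N_j\le2rH_j^{-\sigma}$. The number $n_j$ of workers in layer $j$ then satisfies
$$n_j\le\frac{4r}{b}H_j^{1/\alpha-\sigma}+1\ \text{ if }H_j\le b^\alpha,\qquad n_j\le\frac{4r}{b}H_j^{\beta-\sigma}+1\ \text{ always.} \tag{3}$$
For the second bound when $H_j>b^\alpha$, use $c_j\le2H_j/b^\alpha\le2H_j^\beta/b$. The last inequality follows from $b\ge1$ if $\alpha\ge1$, and from $H_j^{1/\alpha}/b\ge1$ if $\alpha<1$.

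The following lemma describes one layer. Its proof is in the Appendix.

**Lemma 1.** Consider a layer of $N$ checks, of which a fixed set of at most $p_0$ is missing, where $p_0\ge1$ is an integer. Suppose that all symbols outside a fixed set $U$ are known, and $|U|\le N/60$. Then peeling leaves $p_0$ or more symbols unknown with probability at most $2(30|U|/N)^{p_0}$.

**Lemma 2.** Suppose that the layers of Algorithm 1 fit in the cluster. Let all symbols outside a fixed set $U$ be known, where $|U|\le N_K/60$. The probability that peeling fails to recover $U$ from the checks received by time $t$ is at most
$$60|U|/N_1+O(1/n)\ \text{ if }K=1,\qquad O\big((\log n)^{-2\beta-1}\big)\ \text{ if }K\ge2 .$$

*Proof.* Decode the layers in the order $K,K-1,\dots,1$. The unknown set entering a layer, the choices made in that layer, and its missing checks are mutually independent.

Suppose that at most $N_j/60$ unknown symbols enter layer $j\ge2$. The expected number of missing checks is at most $N_je^{-H_j}\le rH_{j-1}^{-\Gamma}$. There are at most $n$ batches, each of size $O(rn^{-3/4})$, and $H_{j-1}\le\Gamma\log n$. By McDiarmid's inequality, at most $2rH_{j-1}^{-\Gamma}$ checks are missing, except with probability $\exp(-\Omega(\sqrt n/(\log n)^{2\Gamma}))=O(n^{-2})$.

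Apply Lemma 1 with $p_0=\lceil2rH_{j-1}^{-\Gamma}\rceil$. Except with probability $2^{1-p_0}=O(n^{-2})$, the number of symbols left unknown is at most
$$2rH_{j-1}^{-\Gamma}\le2H_{j-1}^{-2\beta-1}N_{j-1}\le N_{j-1}/60 .$$
The induction thus reaches layer 1 except with probability $O(1/n)$.

In layer 1, some batch is missing with probability at most $n^{1-\Gamma}$. If none is missing and the set $U_1$ enters, Lemma 1 with $p_0=1$ bounds the failure probability by $60|U_1|/N_1$. For $K=1$ we have $U_1=U$. For $K\ge2$ we have $|U_1|/N_1\le2H_1^{-2\beta-1}$. ∎

We also need to control the time spent on rare failures. Suppose that all loads are at most $t/\underline a$ and that peeling succeeds once every worker has reported. Then $T\le\max_iT_i$, and a union bound on the tails gives $\mathbb E[\max_iT_i^2]=O(t^2(\log n)^{2/\alpha})$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies
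$$\Pr[\mathcal E]=O\big((\log n)^{-2\beta-1}\big)\ \Longrightarrow\ \mathbb E[T\,\mathbf 1_{\mathcal E}]=o(t). \tag{4}$$

### B. Matching HCMM

We use the following consequence of [11, Lemma 4].

**Fact.** For every $\delta>0$ there is a degree distribution with finite support, independent of $r$, with the following property. Generate at least $(1+\delta)r$ independent LT equations, each the sum of a uniformly random set of symbols whose size has this distribution. Then peeling recovers all but at most $\delta r$ symbols, except with probability $e^{-\Omega(r)}$.

*Proof of Theorem 4(b).* We may assume $\epsilon\le1$. Put $t=(1+\epsilon/2)\tau^*$. Then $b=\Theta(r/n)$, and (2) holds if $C$ and $n$ are large. Reserve $\lfloor\kappa n\rfloor$ workers, where the constant $\kappa>0$ is small enough that their values $s_i$ sum to at most $\epsilon s/8$.

*Check layers.* Take $\sigma=\beta+1$ and a constant $H\ge H_{\min}$. Let $K+1$ be the first index with $H_{K+1}<H$. Then $K$ is admissible, and $K\ge2$ for large $n$. By (1) and (3), the layers use at most $8r/(bH)+K$ workers. Fix $H$ so large that they fit on the reserved workers. Since $H_K<e^{H/\Gamma}$, we have $N_K\ge re^{-H}$.

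*Base code.* Let $\delta=\min\{\epsilon/4,\,e^{-H}/120\}$. Give each unreserved worker $\lfloor t/\lambda_i\rfloor$ independent LT rows, as in the Fact. If $r\ge32n/\epsilon$, the expected number of these rows received by time $t$ is at least
$$(1+\epsilon/2)(1-\epsilon/8)r-n\ge(1+9\epsilon/32)r .$$
By McDiarmid's inequality, at least $(1+\epsilon/4)r$ arrive, except with probability $e^{-\Omega(n)}$. The arrivals are independent of the rows, so the Fact applies.

The base code always has $O(r)$ entries. Hence there is a constant $D$ such that at most $\delta r$ columns have more than $D$ entries in it. Set those columns of the base code to zero. Every other symbol that peeling recovered is still recovered, by the same sequence of equations. Thus, except with probability $e^{-\Omega(n)}$, the base code leaves at most $2\delta r\le N_K/60$ symbols unknown at time $t$.

*Conclusion.* The base code is independent of the layers, so Lemma 2 gives $\Pr[T>t]=O((\log n)^{-2\beta-1})$. Fix a realization of the code that satisfies this bound. Peeling succeeds for it with positive probability, and hence succeeds when all workers have reported. By (4), $\mathbb E[T]\le t+o(t)\le(1+\epsilon)\tau^*$. By (1), every column has weight at most
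$$D+2\sum_{j\le K}c_j\le D+2\log^*n+\frac{4\Gamma\log n}{b^\alpha}.\qquad∎$$

### C. Schemes of Constant Density

**Lemma 3.** Fix $k\ge1$, $q\in\{1,2\}$ and $\epsilon\in(0,1)$, and let $r=\Omega(n(\log n)^{1/\alpha})$. Put
$$h=(1+\epsilon)\Lambda_k/q,\qquad t=(1+2\epsilon)\frac rM\,h^{1/\alpha}.$$
There is a scheme with 0/1 coefficients and column weights at most $2k-2+q$ such that $\mathbb E[(T-t)^+]=o(t)$.

*Proof.* Use $K=k-1$ check layers with $\sigma=1/\alpha$. For large $n$, this $K$ is admissible and (2) holds. Since $bn/r\to\infty$, we have $b^\alpha\ge H_1$. Hence every $c_j=1$, and by (3) the layers use $o(n)$ workers.

Let every other worker hold up to
$$\left\lfloor\frac{t}{a_i+h^{1/\alpha}/\mu_i}\right\rfloor=(1+2\epsilon-o(1))\frac{\mu_ir}{M}$$
base rows. These capacities are $\Theta(r/n)$ and sum to $(1+2\epsilon-o(1))r$. For any $x\ge1$, such a worker is late at time $xt$ with probability at most $e^{-x^\alpha h}$.

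If $q=1$, the base code is the identity, and each symbol forms its own *group*. If $q=2$, split the symbols into groups of $Q=\lceil1/\epsilon\rceil$, padding the last group with zeros. The base rows of a group are then its $Q$ symbols and their sum. In both cases the base columns have weight $q$, and there are at most $(1+\epsilon)r+O(1)$ base rows.

List the first rows of all groups, then the second rows, and so on. Assign consecutive segments of this list to the workers, filling each to capacity until the list ends. There are $\Theta(r)$ groups, so no worker holds two rows of one group. All segments except the last have length $\Theta(r/n)$, so each worker shares a group with only $O(1)$ others. Say that a group *fails* if at least $q$ of its workers are late. Peeling recovers every group that does not fail.

*Case $k=1$.* A failure requires one of $O(n)$ sets of $q$ workers to be entirely late. Hence $\Pr[T>t]=O(ne^{-qh})=O(n^{-\epsilon})$, and (4) finishes the proof.

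*Case $k\ge2$.* Fix $x\ge1$, and let $U_x$ be the set of symbols in groups that fail at time $xt$. Then
$$\mathbb E|U_x|=O\big(re^{-qx^\alpha h}\big)=O\big(r(\log^{(k-1)}n)^{-(1+\epsilon)x^\alpha/\alpha}\big).$$
One worker changes $|U_x|$ by $O(r/n)$. By McDiarmid's inequality, $|U_x|\le\mathbb E|U_x|+rn^{-1/4}$ except with probability $O(1/n)$. Since $N_K=\Theta(r(\log^{(k-1)}n)^{-1/\alpha})$, on this event
$$|U_x|/N_K=O\big((\log^{(k-1)}n)^{-((1+\epsilon)x^\alpha-1)/\alpha}\big).$$

With $x=1$, Lemma 2 gives $\Pr[T>t]=o(1)$. With $x$ a large constant, it gives $\Pr[T>xt]=O((\log n)^{-2\beta-1})$. The base code contains the identity, so (4) applies and
$$\mathbb E[(T-t)^+]\le xt\Pr[T>t]+\mathbb E[T\,\mathbf 1_{\{T>xt\}}]=o(t).$$
Some realization of the layers does at least as well as this average. ∎

*Proof of the upper bound in Theorem 3.* Let $u=w-2k+1\in[0,2)$. By the definition of $g$, there is a probability vector $(\pi_1,\pi_2,\pi_3)$, with at most two nonzero coordinates, such that
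$$\pi_2+2\pi_3=u,\qquad \pi_1+2^{-1/\alpha}\pi_2=g(u)>0 .$$
Split the symbols into classes $j=1,2,3$ in these proportions, rounding in favor of the nonempty class of lower index. Class $j$ will have column weight at most $2k-2+j$, so the density is at most $w$.

Fix $\epsilon\in(0,1/2)$. Split the workers into three parts whose sums of $\mu_i$ are, up to $O(1)$,
$$\frac{(1-\epsilon)\pi_1}{g(u)}M,\qquad\frac{(1-\epsilon)2^{-1/\alpha}\pi_2}{g(u)}M,\qquad\epsilon M .$$
Each nonempty class has $\Theta(r)$ symbols and $\Theta(n)$ workers. Apply Lemma 3 to the nonempty classes, with parameters $(k,1)$, $(k,2)$ and $(k+1,1)$ respectively.

The first two deadlines are $(1+O(\epsilon)+o(1))\,g(u)\frac rM\Lambda_k^{1/\alpha}$, and the third is of smaller order. The expected completion time is at most the largest deadline plus the sum of the expected excesses over the deadlines. Since $\epsilon$ is arbitrary, the bound follows. ∎

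## IV. Limits of Sparse Schemes and Proofs of the Lower Bounds

### A. The Reliability Budget

Fix a scheme, a constant $\eta\in(0,1)$, and a deadline $t=\theta r/M$ such that
$$\Pr[T_{\mathsf{CMP}}\le t]\ge\eta. \tag{5}$$
A worker with $\ell_i>t/a_i$ cannot report by time $t$. Deleting its rows preserves (5) and increases no column weight, so we assume that there is no such worker. All loads are then at most $\bar\ell=t/\underline a=O(\theta r/n)$.

Define the *reliability* of a loaded worker $i$, and of each of its rows and entries, to be
$$h_i=\big(\mu_i(t/\ell_i-a_i)\big)^\alpha .$$
The worker is late with probability $e^{-h_i}$. Since $\ell_ih_i^{1/\alpha}\le\mu_it$,
$$\sum_i\ell_ih_i^{1/\alpha}\le\theta r. \tag{6}$$
Let $r\rho(L)$ be the number of rows of reliability greater than $L$. Then $\rho(L)\le\theta L^{-1/\alpha}$ and $\rho(\infty)=0$.

Let $Z$ be $r$ minus the rank of the rows received by time $t$, and put $\nu=\mathbb E[Z]/r$. One worker changes $Z$ by at most $\bar\ell$, so $\operatorname{Var}Z\le n\bar\ell^2/4$ (see the Appendix). On the other hand, $\operatorname{Var}Z\ge\Pr[Z=0]\,(\mathbb EZ)^2\ge\eta r^2\nu^2$. Therefore
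$$\nu=O(\theta/\sqrt n). \tag{7}$$

### B. Columns with Few Entries in a Band

Suppose that some rows of $\mathbf S$ are designated *upper* and some others *lower*. Call a set $J$ of columns *$q$-thin* if one of the following holds:

(i) every column of $J$ has at most one upper entry and at most $q/2$ lower entries;

(ii) $q\in\{0,1,2\}$, and every column of $J$ has at most $q$ upper and lower entries in total.

A *circuit* is a nonzero vector that is supported on $J$, is annihilated by all upper rows, and has inclusion-minimal support among such vectors.

**Lemma 4.** If $J$ is $q$-thin, then at most $q$ lower rows meet the support of any circuit.

*Proof.* Let the support have $p$ columns. By minimality, the upper rows restricted to these columns have rank $p-1$, so at least $p-1$ upper rows meet the support. Each meets it at least twice, because it annihilates the circuit. The $p$ columns thus have at least $2(p-1)$ upper entries.

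In case (i), this gives $2(p-1)\le p$. Hence $p\le2$, and there are at most $q$ lower entries. In case (ii), the number of lower entries is at most $qp-2(p-1)\le q$. ∎

**Lemma 5.** Let $0<L<\infty$ and $L\le L'\le\infty$. Designate the rows of reliability in $(L,L']$ as upper and those of reliability at most $L$ as lower. Every $q$-thin set $J$ satisfies
$$|J|/r\le\rho(L)+e^{qL}\big(\rho(L')+\nu\big).$$

*Proof.* Restrict the columns of $J$ to the upper rows and choose a maximal independent subset of them. It has at most $r\rho(L)$ members. Each remaining column forms a circuit with members of this subset. This gives at least $|J|-r\rho(L)$ linearly independent circuits.

By Lemma 4, the lower rows that meet a given circuit belong to at most $q$ workers. All of these are late with probability at least $e^{-qL}$. The circuit then lies in the kernel of the received rows of reliability at most $L'$. That kernel has dimension at most $Z+r\rho(L')$. Taking expectations gives
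$$e^{-qL}\big(|J|-r\rho(L)\big)\le r\nu+r\rho(L').\qquad∎$$

For densities below three, (7) is too weak to give the exact constant, and we use the following variant.

**Lemma 6.** Let $q\in\{1,2\}$, and let $J$ be a set of columns of weight at most $q$. For every $L>0$,
$$|J|/r\le\rho(L)+\frac{2\bar\ell}{r}\,e^{qL}\log\frac1\eta .$$

*Proof.* Mark all workers of reliability greater than $L$. While the marked workers hold fewer than $|J|$ rows, perform the following round. Designate their rows as upper and all other rows as lower. Choose a circuit, which exists by counting dimensions, and mark the workers that hold lower rows meeting it. By Lemma 4 there are at most $q$ such workers. There is at least one, since $\mathbf S$ has rank $r$ by (5).

Each round marks at most $2\bar\ell$ rows, so the number $R$ of rounds is at least $(|J|-r\rho(L))/(2\bar\ell)$. If all workers marked in one round are late, every received row annihilates that round's circuit, and decoding fails. Different rounds mark disjoint sets of workers. Hence $\eta\le(1-e^{-qL})^R$, which gives $R\le e^{qL}\log(1/\eta)$. ∎

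### C. Schemes of Constant Density

*Proof of the lower bound in Theorem 3.* Write $\Lambda=\Lambda_k$ and $u=w-2k+1$. Consider a scheme of density at most $w$ that satisfies (5) with $\theta\le\Lambda^{1/\alpha}$. For $q\in\{0,1,2\}$, let $\phi_q$ be the fraction of columns of weight at most $2k-2+q$. We claim that, uniformly over such schemes,
$$\phi_0=o(1),\qquad\phi_q\le\rho\big((1-\eta)\Lambda/q\big)+o(1)\quad(q=1,2). \tag{8}$$

For $k=1$, no column is zero, so $\phi_0=0$. Lemma 6 with $L=(1-\eta)(\log n)/q$ gives the other two bounds, with error $O(\theta n^{-\eta})$.

For $k\ge2$, put $\gamma=\frac14\min\{1,1/\alpha\}$ and
$$B_0=\infty,\qquad B_j=\frac{\gamma}{4k}\log^{(j)}n\quad(1\le j\le k-1).$$
Consider the columns of weight at most $2k$ that have at most one entry with reliability in $(B_j,B_{j-1}]$. They form a $4k$-thin set for this band. By Lemma 5 and (7), their fraction is at most
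$$\theta B_j^{-1/\alpha}+(\log^{(j-1)}n)^{\gamma}\Big(\theta B_{j-1}^{-1/\alpha}+O(\theta/\sqrt n)\Big).$$
This is $o(1)$, because $\theta=O((\log^{(k)}n)^{1/\alpha})$ and $j\le k-1$.

Thus all but $o(r)$ of the columns of weight at most $2k-2+q$ have at least two entries in each of the $k-1$ bands. Those columns have at most $q$ entries of reliability at most $B_{k-1}$. They are therefore $q$-thin, by (ii), whenever $L'=B_{k-1}$. For this $L'$,
$$\rho(L')+\nu=O\big(\theta(\log^{(k-1)}n)^{-1/\alpha}\big).$$
For $q=0$, Lemma 5 with $L=L'$ gives $\phi_0=o(1)$. For $q=1,2$, take $L=(1-\eta)\Lambda/q$, which is below $L'$ for large $n$. Then $e^{qL}=(\log^{(k-1)}n)^{(1-\eta)/\alpha}$, so the last term in Lemma 5 is $o(1)$. This proves (8).

In (6), count separately the rows of reliability above $(1-\eta)\Lambda$ and those between half that value and that value. Together with (8), this gives
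$$\begin{aligned}
\frac{\theta}{((1-\eta)\Lambda)^{1/\alpha}}&\ge(1-2^{-1/\alpha})\,\rho\big((1-\eta)\Lambda\big)+2^{-1/\alpha}\rho\big((1-\eta)\Lambda/2\big)\\
&\ge\phi_1+2^{-1/\alpha}(\phi_2-\phi_1)-o(1)\\
&\ge g(2-\phi_1-\phi_2)-o(1).
\end{aligned}$$
The last step uses the convexity of $g$, with weights $\phi_1$, $\phi_2-\phi_1$ and $1-\phi_2$ at the points $0$, $1$ and $2$.

The density constraint gives
$$w\ge(2k-1)(1-\phi_0)+(1-\phi_1)+(1-\phi_2),$$
so $2-\phi_1-\phi_2\le u+o(1)$. Since $g$ is continuous and decreasing,
$$\theta\ge(g(u)-o(1))\big((1-\eta)\Lambda\big)^{1/\alpha}.$$

Now take $\theta=(1-\eta)^{1+1/\alpha}g(u)\Lambda^{1/\alpha}$. Since $g(u)>0$, this violates the last inequality for large $n$. Hence (5) fails for every scheme of density at most $w$, and so $\mathbb E[T_{\mathsf{CMP}}]\ge(1-\eta)\theta r/M$. Letting $\eta\to0$ completes the proof of Theorem 3. Theorem 1 is the case $\alpha=1$. ∎

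### D. Schemes That Match HCMM

*Proof of Theorem 4(a).* Let the scheme have density $w$. By Markov's inequality, (5) holds with $t=2(1+\epsilon)\tau^*$ and $\eta=1/2$. Thus $\theta=O(1)$ and $\nu=O(n^{-1/2})$.

*The bound in terms of $\ell_{\min}$.* Every reliability is at most $\bar h=(\bar\mu t/\ell_{\min})^\alpha$. A column of weight $d$ vanishes from the received matrix with probability at least $e^{-d\bar h}$, and $Z$ is at least the number of vanishing columns. By Jensen's inequality, $\nu\ge e^{-w\bar h}$. Hence
$$w\ge\frac{\log(1/\nu)}{\bar h}=\Omega\big((n\ell_{\min}/r)^\alpha\log n\big).$$

*The bound $2\log^*n-C$.* Define $L_1=2$ and $L_{j+1}=\exp(L_j^2)$. Let $j^*$ be the largest index with $L_{j^*+1}\le n$. Since $3L_{j+1}^2\le\exp(3L_j^2)$ and $L_{j^*+2}>n$, we have $j^*\ge\log^*n-O(1)$.

For a given column, let $x_j$ be its number of entries of reliability at most $L_j$. Call the column *deficient at $j$* if
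$$x_j\le2j+1\quad\text{and}\quad x_{j+1}\le x_j+1 .$$
The columns deficient at $j$ form a $(4j+2)$-thin set for the band $(L_j,L_{j+1}]$. For $j\le j^*$ we have $\nu=O(L_{j+1}^{-1/2})$. By Lemma 5, the fraction $f_j$ of these columns satisfies
$$f_j=O\Big(L_j^{-1/\alpha}+\exp\big((4j+2)L_j-\min\{\tfrac12,\tfrac1\alpha\}L_j^2\big)\Big),$$
with an implied constant independent of $j$. The right side is summable over all $j\ge1$, so $\sum_{j\le j^*}f_j=O(1)$.

The quantity $y_j=\min\{x_j,2j\}$ is nondecreasing in $j$. If the column is not deficient at $j$, then either $x_j\ge2j+2$ or $x_{j+1}\ge x_j+2$. In both cases $y_{j+1}\ge y_j+2$. The weight of the column is therefore at least twice the number of indices $j\le j^*$ at which it is not deficient. Averaging over the columns,
$$w\ge2j^*-2\sum_{j\le j^*}f_j\ge2\log^*n-O(1).$$
This completes the proof of Theorem 4. Theorem 2 follows by taking $\alpha=1$ and $r\ge n\log n$. ∎

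## V. Conclusion

We determined the asymptotic tradeoff between density and expected latency for linear schemes in the model of HCMM. For shifted exponential run-times and $r\ge n\log n$, every two additional coefficients per data row replace the slowdown by its logarithm, up to constant factors. Density $2\log^*n+O(1)$ is necessary and sufficient to match HCMM within a factor $1+\epsilon$. Achieving this requires designing the loads together with the code, so that a small part of the cluster is lightly loaded and very reliable.

Our bounds concern column weights. The checks in the most reliable layers combine many data rows, which would slow their workers if $\mathbf A$ were sparse. We leave that setting open, as well as the exact constants for unequal Weibull shapes.

## Appendix

**Bounded differences** [16]. Let $Y$ be a function of finitely many independent random variables, and suppose that changing the $i$-th variable changes $Y$ by at most $d_i$. Then, for every $x>0$,
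$$\operatorname{Var}Y\le\frac14\sum_id_i^2,\qquad\Pr\big[|Y-\mathbb EY|\ge x\big]\le2\exp\left(-\frac{2x^2}{\sum_id_i^2}\right).$$
The first bound follows from the Efron–Stein inequality. The second is McDiarmid's inequality.

*Proof of Lemma 1.* Suppose that peeling stops with an unknown set $V\subseteq U$ of size $p\ge p_0$. Every received check that contains a member of $V$ contains at least two. The members of $V$ made $2p$ choices, so there are at most $p$ such checks. Hence all $2p$ choices lie in the union of the missing checks and some set of $p$ checks. This union has at most $2p$ elements.

A union bound over $V$ and over the set of $p$ checks shows that the probability of stopping at size $p$ is at most
$$\binom{|U|}{p}\binom Np\left(\frac{2p}{N}\right)^{2p}\le\left(\frac{4e^2|U|}{N}\right)^p\le\left(\frac{30|U|}{N}\right)^p .$$
Since $30|U|/N\le1/2$, summing over $p\ge p_0$ proves the lemma. ∎
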